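# Off-Policy Learning Is Tractable in Large Action Spaces, Up to the Reward of the Median Action

Claude

*Autonomous unpublished manuscript*

## Abstract

Off-policy learning with linear policies faces a dilemma. Importance-weighted objectives measure the right quantity but are hard to maximize, while concave surrogates are easy to maximize but can select a poor policy. We show that large action spaces remove most of this conflict, and we determine how much of it remains.

We assume that a linear score ranks the actions correctly. The map from scores to rewards is an unknown nondecreasing function that may change with every context. We also assume that the features of logged actions are approximately log-concave, as in a large catalog drawn from a log-concave distribution. The context distribution is arbitrary. We prove that one pass of stochastic ascent competes with every policy whose importance weights are at most $1/q$. It loses at most $\varepsilon$ plus the amount by which middle-ranked actions outperform the worst ones. In particular, it is near-optimal when most actions are irrelevant to each user. Its sample size is polynomial in $1/q$, $1/\varepsilon$ and two regularity constants, and is independent of the dimension and the number of actions.

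Under a subexponential lattice assumption, no polynomial-time learner can reduce the extra loss by any constant factor. Under the same assumption, problems with only five actions prevent such learners from getting much more than half of the optimal value, even when the median action is worthless.

## 1 Overview

### 1.1 Context and Scope

A recommender system learns from logs in which each user saw one item from a large catalog. Inverse propensity scoring (IPS) estimates the value of a policy from these logs without a reward model. Its learning guarantees, however, assume that the estimate can be maximized.

Aouali (2026) argues that this maximization is the main obstacle in large action spaces, because IPS objectives have long plateaus and many local maxima. That thesis recommends policy-weighted log-likelihood (PWLL) objectives, which are concave for linear softmax policies. It describes their maximizers over unrestricted policies, but does not bound the suboptimality of the linear policy they select. This leaves the following question.

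> *Without a model of the rewards, can a polynomial-time learner find a near-optimal linear policy when there are many actions?*

Some assumption is needed, since the problem contains agnostic learning of halfspaces. We use one that motivates linear retrieval in the first place: *some linear score orders the actions correctly*. Each user may convert scores into rewards differently. Since each user may appear only once, these conversions cannot be estimated.

### 1.2 Contributions

Sort the logged actions of each context by reward. Let $V_{\rm top}$, $V_{\rm mid}$ and $V_{\rm bot}$ be the average rewards of the best, middle and worst fractions $q$. Then $V_{\rm top}$ is the best value attainable with importance weights at most $1/q$.

**1)** We introduce *twin policy gradient* (`tPG`). When action features are approximately log-concave, it finds in polynomial time a linear policy with expected value at least
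$$V_{\rm top}-(V_{\rm mid}-V_{\rm bot})-\varepsilon$$
(Theorem 1). The proof shows that its update satisfies the first-order inequality of concave optimization for the true value, relative to this target.

**2)** We prove that polynomial-time learners cannot guarantee more, under a lattice assumption (Theorem 2a). The term $V_{\rm mid}-V_{\rm bot}$ is purely computational, since polynomially many samples suffice to approach $V_{\rm top}$.

**3)** We show that the richness of the action set is what makes this possible. With five actions, the same guarantee is computationally out of reach (Theorem 2b).

**4)** We show that PWLL and linear regression can lose almost all of the value on problems that `tPG` solves (Proposition 3).

### 1.3 Related Work

*Off-policy learning.* Pessimistic IPS methods have strong statistical guarantees given an optimization oracle (Swaminathan and Joachims, 2015; Wang et al., 2024; Aouali, 2026). M. Chen et al. (2019) study the local maxima of the value and propose surrogates. Our guarantee needs no optimization oracle.

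*Order-preserving rewards.* Mei et al. (2023) prove asymptotic convergence of softmax policy gradient for a single context, when a linear score preserves the reward order and the features satisfy a further condition. We use their observation that rewards and such scores have nonnegative covariance.

The closest work is by Diakonikolas et al. (2024), who study contextual bandits with linearly ranked rewards and arbitrary features. They assume a gap $\Delta$ between the rewards of any two differently ranked actions, and beat uniform play by $(1-1/K)\Delta$ per round. For bounded rewards and $K$ strictly ranked actions, this gain is $O(1/K)$. We restrict the features, assume no gap, and compete with the best covered policy. To our knowledge, no such guarantee was known for context-dependent monotone links.

*Single-index models.* Han (1987), Kalai and Sastry (2009) and Ma and Cai (2026) allow an unknown link, but one that does not change arbitrarily from one context to the next.

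*Massart noise.* With two actions, our model is a halfspace with instance-dependent label noise (Diakonikolas et al., 2019; S. Chen et al., 2020). The inverse-margin normalization in our update comes from Chandrasekaran et al. (2024); see also Diakonikolas and Zarifis (2024). Localizing to a band of the current score is also familiar from that literature (Awasthi et al., 2015; Diakonikolas et al., 2020), where the whole input distribution is well behaved. Here only the actions within a context are, and their covariance may be degenerate. Our lower bound follows the strategy of hiding a polynomial threshold in lattice samples (Diakonikolas et al., 2022; Tiegel, 2023).

## 2 Setting

We observe i.i.d. data $\mathcal D_n=\{(X_i,A_i,R_i)\}_{i=1}^n$, where $X_i\sim\nu$, $A_i\sim\pi_0(\cdot\mid X_i)$, and $R_i\in[0,1]$ has conditional mean $r(X_i,A_i)$. The logging policy $\pi_0$ and the features $\phi(x,a)\in\mathbb R^d$ are known, and $\|\phi(x,a)\|\le1$. The value of a policy is $V(\pi)=\mathbb E_{X\sim\nu,A\sim\pi(\cdot\mid X)}[r(X,A)]$. All functions are assumed measurable. Halfspaces and half-lines may be open, closed, empty or the whole space.

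### 2.1 Assumptions

**Assumption 1 (Linear ranking).** There are $\theta_*$ with $\|\theta_*\|\le1$ and nondecreasing functions $g_x:\mathbb R\to[0,1]$ such that
$$r(x,a)=g_x(\langle\theta_*,\phi(x,a)\rangle).$$

No relation between the links of different contexts is assumed.

**Assumption 2 (Dense action set).** Let $\mu_x$ be the law of $\phi(x,A)$ for $A\sim\pi_0(\cdot\mid x)$. There are $\kappa\ge1$ and $\zeta\ge0$ such that, for every $x$, some log-concave probability measure $\tilde\mu_x$ satisfies
$$\mu_x(W)\le\kappa\tilde\mu_x(W)+\zeta,\qquad \tilde\mu_x(W)\le\kappa\mu_x(W)+\zeta$$
for every intersection $W$ of at most three halfspaces.

The measure $\tilde\mu_x$ may be ill-conditioned or degenerate. The algorithm does not use it.

**Assumption 3 (Scale).** Let $S=\langle\theta_*,\phi(X,A)\rangle$ under the logging distribution. There is $L\ge1$ such that
$$\mathbb E[g_X(S+h)-g_X(S-h)]\le Lh+\zeta\qquad\text{for all }h>0.$$

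This holds if the links are $L/2$-Lipschitz. It also holds for arbitrary links, with $L=\max\{1,2\kappa/\gamma\}$, if the score has standard deviation at least $\gamma$ under every $\tilde\mu_x$. Indeed, its density is then at most $1/\gamma$ (Lovász and Vempala, 2007), and each link is a mixture of step functions.

**Example (Large catalogs).** Draw item embeddings $e_1,\dots,e_K$ independently from a log-concave distribution on the unit ball of $\mathbb R^k$. Let $\phi(x,a)=\psi(x)\otimes e_a$ for any user encoder with $\|\psi(x)\|\le1$. This is the bilinear form of the lightweight parametrization of Aouali (2026). Let $\pi_0$ be any policy with $1/\kappa\le K\pi_0(a\mid x)\le\kappa$.

Intersections of three halfspaces in $\mathbb R^k$ have VC dimension $O(k)$, and linear maps preserve log-concavity. By uniform convergence, with probability $1-\alpha$, Assumption 2 holds for all contexts simultaneously with
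$$\zeta=O\Big(\kappa\sqrt{(k+\log(1/\alpha))/K}\Big).\tag{1}$$
Thus the assumption becomes more accurate as the catalog grows.

### 2.2 Policies and Benchmark

Fix $q\in(0,1/3]$. Given $\theta$ and $x$, let $U=\langle\theta,\phi(x,A)\rangle$ with $A\sim\pi_0(\cdot\mid x)$. The *rank* of an action with score $u$ is
$$\rho=\mathbb P(U<u)+\xi\,\mathbb P(U=u),$$
where $\xi$ is an independent uniform variable that breaks ties. Under $\pi_0$, the rank is uniform on $[0,1]$.

The *top*, *middle* and *bottom bands* are the rank intervals $(1-q,1]$, $[\frac{1-q}2,\frac{1+q}2]$ and $[0,q)$. Conditioning $\pi_0$ on them gives policies $\pi^{\rm top}_\theta$, $\pi^{\rm mid}_\theta$ and $\pi^{\rm bot}_\theta$. We write $V_{\rm top}$, $V_{\rm mid}$ and $V_{\rm bot}$ for their values at $\theta=\theta_*$. Then
$$V_{\rm top}=\max\{V(\pi):\ \pi(\cdot\mid x)\le\pi_0(\cdot\mid x)/q\ \text{ for all }x\}.\tag{2}$$
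To see this, note that such a policy gives the event $\{r>u\}$ probability at most $\min\{1,\pi_0(r>u\mid x)/q\}$. The policy $\pi^{\rm top}_{\theta_*}$ attains this bound for all $x$ and $u$. The maximum in (2) includes nonlinear policies.

## 3 Algorithm

The update makes two comparisons.

**Twins.** Cut $[-1,1]$ into $B$ equal bins. A *twin* of a logged action $A$ is an action $A'$ drawn from $\pi_0(\cdot\mid X)$, conditioned on its current score lying in the same bin as that of $A$. The current score barely distinguishes twins, so any difference between their rewards reveals something it has missed. The resulting update resembles pairwise ranking (Rendle et al., 2009), with negatives matched on score.

**Orientation.** Twins cannot distinguish a ranking from its reversal. We therefore also penalize $\theta$ when its bottom band earns more than its middle band.

Given $\varepsilon\in(0,1)$, set
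$$\lambda=\frac{\varepsilon q}{4L},\qquad B=\Big\lceil\Big(\frac{88\kappa L}{\varepsilon q}\Big)^2\Big\rceil,\qquad \Lambda=\frac{60\kappa^2B}{q\lambda},\qquad \Gamma_\theta(z)=\frac{z}{\langle\theta,z\rangle+\lambda}.\tag{3}$$

> **Algorithm 1: `tPG`, twin policy gradient**
>
> Set $\theta_1=0$. For $i=1,\dots,n$, writing $\theta=\theta_i$ and $\phi(\cdot)=\phi(X_i,\cdot)$:
>
> 1. Compute the rank of $A_i$. Independently draw a twin $A_i'$ and actions $A^{\rm top}\sim\pi_\theta^{\rm top}(\cdot\mid X_i)$ and $A^{\rm bot}\sim\pi_\theta^{\rm bot}(\cdot\mid X_i)$.
> 2. Form
> $$\begin{aligned}\hat G_i={}&\Lambda R_i\big(\phi(A_i)-\phi(A_i')\big)\\&+\frac{R_i}q\,\mathbb 1\{A_i\text{ in middle band}\}\,\Gamma_\theta\big(\phi(A^{\rm top})-\phi(A^{\rm bot})\big)\\&-\frac{R_i}q\,\mathbb 1\{A_i\text{ in bottom band}\}\,\Gamma_\theta\big(\phi(A^{\rm top})-\phi(A_i)\big).\end{aligned}$$
> 3. Let $\theta_{i+1}$ be the projection of $\theta_i+\hat G_i/(3\Lambda\sqrt n)$ onto the unit ball.
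>
> Return $\hat\theta=\theta_I$, with $I$ uniform on $\{1,\dots,n\}$.

Only the logged reward is used. Whenever a term of $\hat G_i$ is active, the argument $z$ of $\Gamma_\theta$ satisfies $\langle\theta,z\rangle\ge0$. Hence
$$\|\hat G_i\|\le2\Lambda+2/(q\lambda)\le3\Lambda.\tag{4}$$

With $K$ actions, a step takes $O(K(d+\log K))$ arithmetic operations. For infinite action sets, we assume that ranks can be computed and that bins and bands can be sampled.

## 4 Analysis

### 4.1 Main Result

**Theorem 1.** *There is an absolute constant $C$ with the following property. Suppose that Assumptions 1–3 hold and that*
$$\zeta\le\frac{(\varepsilon q)^4}{C(\kappa L)^3},\qquad n\ge\frac{C\kappa^8L^6}{(\varepsilon q)^8}.$$
*Then the output of `tPG` satisfies*
$$\mathbb E\big[V(\pi^{\rm top}_{\hat\theta})\big]\ \ge\ V_{\rm top}-(V_{\rm mid}-V_{\rm bot})-\varepsilon.\tag{5}$$
*Moreover, for $A^{\rm top}$ and $A^{\rm bot}$ drawn from the top and bottom bands of $\hat\theta$ at a fresh context $X$,*
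$$\mathbb E\big[\max\{r(X,A^{\rm top}),r(X,A^{\rm bot})\}\big]\ \ge\ V_{\rm top}-\varepsilon.\tag{6}$$

By (1), the condition on $\zeta$ holds for catalogs of size $K\gtrsim(k+\log(1/\alpha))\,\kappa^8L^6/(\varepsilon q)^8$.

**Sparse relevance.** Suppose that, in every context, at least two thirds of the logging mass lies on actions with that context's lowest reward. This baseline may vary arbitrarily across contexts. Then $V_{\rm mid}=V_{\rm bot}$, so `tPG` is $\varepsilon$-optimal among all policies in (2).

**Rare rewards.** We always have $V_{\rm mid}\le2V(\pi_0)$. Indeed, the actions in or above the middle band have mass at least $1/2$ and average reward at least $V_{\rm mid}$. The relative loss is therefore small whenever the best covered policy is much better than the logging policy.

**The remaining difficulty is one bit per context.** By (6), the learner always reduces the action set to two candidates, the better of which is near-optimal on average. A fair coin between them earns at least $(V_{\rm top}-\varepsilon)/2$.

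The better candidate is determined by the sign of $\langle\theta_*,\phi(X,A^{\rm top})-\phi(X,A^{\rm bot})\rangle$. Halfspace rules of this form have VC dimension at most $d$. Maximizing IPS over them with $O(d/(\varepsilon q)^2)$ further samples thus attains $V_{\rm top}-2\varepsilon$ in expectation. We next show that no polynomial-time method can replace this last maximization.

### 4.2 Matching Lower Bound

**Assumption 4 (Continuous LWE).** Let $v$ be a uniformly random unit vector in $\mathbb R^N$. A *planted* sample is $(Y,T)$ with
$$Y\sim\mathcal N(0,I_N),\qquad T=\sqrt N\langle v,Y\rangle+E\bmod1,\qquad E\sim\mathcal N(0,N^{-2}).$$
In a *null* sample, $T$ is uniform and independent of $Y$. No randomized algorithm running in time $2^{N^{2/3}}$ distinguishes planted from null samples with constant advantage for all large $N$.

Bruna et al. (2021) give a quantum reduction to this problem from worst-case lattice problems with polynomial approximation factors. Subexponential assumptions of this kind are used by Diakonikolas et al. (2022) and Tiegel (2023). We count arithmetic operations on real numbers.

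Call a learner *efficient* if its training time, and the time its policy takes to select an action, are polynomial in $d$ and $L$. Its policy need not be linear or covered by $\pi_0$.

**Theorem 2.** *Fix $p\in(0,1/2)$, $q\in(0,1/3]$ and $\varepsilon>0$. There are two families of problems, both with $V_{\rm top}\ge1-\varepsilon$, with the following properties.*

*(a) In the first, Assumptions 1–3 hold with $\kappa=1$ and $\zeta=0$, and $V_{\rm top}-(V_{\rm mid}-V_{\rm bot})$ is within $\varepsilon$ of $1-p$.*

*(b) In the second, five actions are logged uniformly and we take $q=1/5$. Assumptions 1 and 3 hold with $\zeta=0$, and $V_{\rm mid}=V_{\rm bot}=0$.*

*Under Assumption 4, for each family, no efficient learner guarantees $\mathbb E[V(\hat\pi)]\ge1-p+\varepsilon$ on all of its problems. This remains true if the learner observes the rewards of all actions.*

Part (a) shows that the coefficient of $V_{\rm mid}-V_{\rm bot}$ in (5) is optimal. Taking $p$ close to $1/2$ shows that the factor $1/2$ achieved by the coin is optimal too. Part (b) shows that Assumption 2 cannot be dropped: sparse relevance makes learning easy with a dense action set, but not with a small one.

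### 4.3 Comparison to PWLL

**Proposition 3.** *Fix $q\in(0,1/3]$, $\varepsilon\in(0,1/2)$ and weights $w(1)>w(0)\ge0$. There is a problem with $d=2$ and binary rewards that satisfies Assumptions 1–3 with $\kappa=1$ and $\zeta=0$, and has $V_{\rm top}=1$ and $V_{\rm mid}=V_{\rm bot}=0$, on which the following holds. The maximizer $\theta$ of the population PWLL objective $\mathbb E[w(R)\log\pi_\theta(A\mid X)]$ over linear softmax policies satisfies*
$$V(\pi_\theta^{\rm top})\le2\varepsilon,\qquad V(\pi_\theta)\le V(\pi_0)+2\varepsilon.$$
*The same bounds hold for the slope $\theta$ of the least-squares reward model.*

These failures occur with infinite data, whereas `tPG` attains values arbitrarily close to one on the same problem.

### 4.4 Sketch of Proof for Theorem 1

Let $G(\theta)=\mathbb E[\hat G_i\mid\theta_i=\theta]$. We prove that, for every $\theta$ in the unit ball,
$$V_{\rm top}-(V_{\rm mid}-V_{\rm bot})-V(\pi_\theta^{\rm top})\ \le\ \langle G(\theta),\theta_*-\theta\rangle+\tfrac34\varepsilon.\tag{7}$$
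The usual analysis of stochastic gradient ascent uses concavity only to obtain an inequality of this form.

The argument has three steps. First, if twins have different rewards, the twin term points toward $\theta_*$. Second, if twins have similar rewards, then the reward is nearly a function of the current score. Log-concavity forces each of its level sets to be nearly an upper or lower segment of the current ranking. Third, a middle action's reward then lies between those of the two extremes, whichever of them is better. This makes the orientation term point toward $\theta_*$ until the bottom band earns no more than the middle band. The two extreme bands together earn about $V_{\rm top}+V_{\rm bot}$, which gives (7).

## 5 Conclusion

When a linear score ranks a dense set of actions correctly, off-policy learning needs neither a calibrated reward model nor an optimization oracle. Its computational price is the advantage of middle-ranked actions over the worst ones. Under a lattice assumption, that price cannot be reduced.

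Four restrictions remain. First, the exponents and constants are large, and we report no experiments. The lower bound concerns the attainable value and does not show that our sample size is optimal. Second, the benchmark is the best policy with importance weights at most $1/q$. For a random catalog, our conditions require $q\gtrsim K^{-1/8}$, so they do not cover the single best item. Third, Assumption 2 excludes well-separated clusters and the parametrization with a free vector per action. Fourth, the ranking must be correct or nearly so (Remark 9).

---

# Supplementary Materials

## A Proof of Theorem 1

### A.1 A Lemma on Log-Concave Measures

**Lemma 4.** *Let $\mu$ be a log-concave probability measure, $H$ a halfspace and $U$ a linear function. Suppose that $\mu(H\,\triangle\,\{U\in F\})\le\beta$ for some measurable $F\subset\mathbb R$. Then $\mu(H\,\triangle\,\{U\in J\})\le10\beta$ for some half-line $J$.*

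*Proof.* If $U$ is almost surely constant, or if $\mu(H)\in\{0,1\}$, take $J=\emptyset$ or $J=\mathbb R$.

Otherwise, let $f_+$ and $f_-$ be the densities of $\mu(H\cap\{U\in\cdot\})$ and $\mu(H^c\cap\{U\in\cdot\})$. Restriction to convex sets, linear maps and convolution preserve log-concavity (Prékopa, 1973; Borell, 1975). Both $H$ and $H^c$ are convex. Hence $f_+$, $f_-$ and $f=f_++f_-$ are all log-concave.

Let $\beta_0=\int\min(f_+,f_-)$, so that $\beta_0\le\beta$. It suffices to prove
$$\min_J\Big(\int_{J^c}f_++\int_Jf_-\Big)\le(4+2e)\beta_0.\tag{8}$$
Both sides are continuous in $(f_+,f_-)$ for the $L^1$ norm. After convolving with a narrow Gaussian, we may therefore assume that $f_\pm$ are continuous and positive.

Fix $\tau>2\beta_0$. We show that the left side of (8) is at most $2\tau+2e\beta_0$. This is trivial if $\tau\ge1/2$. Otherwise, let $[s,t]$ be the interval that leaves $f$-mass $\tau$ on each side.

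Consider a connected component $(u_1,u_2)\subset[s,t]$ of the open set $\{f_+\ne f_-\}$. Let $\ell=u_2-u_1$. By symmetry, assume $f(u_1)\le f(u_2)$. At both endpoints $f_+=f_-=f/2$, so log-concavity gives
$$\min(f_+,f_-)\ge f(u_1)/2\quad\text{on }(u_1,u_2).$$
In particular, $\ell f(u_1)\le2\beta_0$.

Suppose that $f>ef(u_1)$ somewhere in this component. Concavity of $\log f$ would then give $f(y)\le f(u_1)e^{-(u_1-y)/\ell}$ for all $y\le u_1$. This would imply
$$\tau\le\int_{-\infty}^{u_1}f\le\ell f(u_1)\le2\beta_0,$$
a contradiction. Thus $f\le2e\min(f_+,f_-)$ throughout the component. The same inequality holds wherever $f_+=f_-$.

Every other point of $[s,t]$ lies in a component that contains $s$ or $t$. There are at most two such components, and $f_+-f_-$ has constant sign on each. Choose a half-line $J$ that contains those with positive sign and avoids those with negative sign. On these components, the error density equals $\min(f_+,f_-)$.

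The total error is therefore at most $2\tau+2e\beta_0$. Letting $\tau\downarrow2\beta_0$ proves (8). ∎

### A.2 The Twin Term

Fix $\theta$ in the unit ball. Let $(X,A)$ be a logged pair and $A'$ a twin of $A$. Given $X$, draw $A^{\rm top}$, $A^{\rm mid}$ and $A^{\rm bot}$ independently from the three bands of $\theta$. Write $r$, $r'$, $r^{\rm top}$, $r^{\rm mid}$ and $r^{\rm bot}$ for the mean rewards of these five actions, and set
$$Z=\phi(X,A^{\rm top})-\phi(X,A^{\rm bot}).$$

Given $X$, the pair $(A,A')$ is exchangeable and each band has probability $q$. Hence $G(\theta)=\Lambda G_1+G_2$, where
$$G_1=\tfrac12\mathbb E\big[(r-r')(\phi(X,A)-\phi(X,A'))\big],\qquad G_2=\mathbb E\big[(r^{\rm mid}-r^{\rm bot})\Gamma_\theta(Z)\big].$$
Define the *twin discrepancy* $\delta=\mathbb E|r-r'|$.

**Lemma 5.** $\ \delta\le B\langle G_1,\theta_*-\theta\rangle+8L/B+2\zeta$.

*Proof.* Let $h=2/B$. Let $S,S'$ be the scores of $A,A'$ under $\theta_*$, and $U,U'$ their scores under $\theta$. Monotonicity gives $(r-r')(S-S')=|r-r'||S-S'|$, and twins satisfy $|U-U'|\le h$. Therefore
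$$2\langle G_1,\theta_*-\theta\rangle\ge\mathbb E\big[|r-r'|(|S-S'|-h)\big]\ge h\,\mathbb E\big[|r-r'|\big(1-2\cdot\mathbb 1\{|S-S'|\le2h\}\big)\big].$$
When $|S-S'|\le2h$, we have $|r-r'|\le g_X(S+2h)-g_X(S-2h)$. By Assumption 3, the right side is at least $h(\delta-4Lh-2\zeta)$. Rearranging proves the claim. ∎

An *end segment* is an interval $[0,t]$ or $[t,1]$ with $t\in[0,1]$. For a context $x$ and a level $u\in[0,1]$, define
$$m_{x,u}=\min_{I\text{ end segment}}\mathbb P\big(\mathbb 1\{r(x,A)>u\}\ne\mathbb 1\{\rho\in I\}\big),$$
where $A\sim\pi_0(\cdot\mid x)$ and $\rho$ is its rank under $\theta$. The *misordering* of $\theta$ is
$$m=m(\theta)=\mathbb E\int_0^1m_{X,u}\,du.$$
This quantity does not penalize reversals of the ranking.

**Lemma 6.** $\ m\le10\kappa^2\delta+12\kappa B\zeta$.

*Proof.* Fix $x$ and $u$, and write $U=\langle\theta,\cdot\rangle$. The set $H=\{y:g_x(\langle\theta_*,y\rangle)>u\}$ is a halfspace. Let $\delta_{x,u}$ be the probability that exactly one of $\phi(x,A)$ and $\phi(x,A')$ lies in $H$. Then $\delta=\mathbb E\int_0^1\delta_{X,u}\,du$.

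Extend the two outer bins to infinity. Let $p_j$ be the conditional $\mu_x$-probability of $H$ in bin $j$, defined arbitrarily for bins of mass zero. Let $F$ be the union of the bins with $p_j>1/2$. Since $\min(p_j,1-p_j)\le2p_j(1-p_j)$,
$$\mu_x(H\,\triangle\,\{U\in F\})\le\delta_{x,u}.$$

This symmetric difference is a disjoint union of $B$ intersections of at most three halfspaces. By Assumption 2, its $\tilde\mu_x$-mass is at most $\kappa\delta_{x,u}+B\zeta$. Lemma 4 gives a half-line $J$ with
$$\tilde\mu_x(H\,\triangle\,\{U\in J\})\le10(\kappa\delta_{x,u}+B\zeta).$$
The new symmetric difference is a disjoint union of two intersections of two halfspaces. Applying Assumption 2 again,
$$\mu_x(H\,\triangle\,\{U\in J\})\le10\kappa^2\delta_{x,u}+10\kappa B\zeta+2\zeta.$$
Almost surely, the event $\{U\in J\}$ coincides with $\{\rho\in I\}$ for an end segment $I$. Integrating over $u$ and $x$ completes the proof. ∎

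### A.3 The Orientation Term

Write $\bar V=V_{\rm top}-V_{\rm mid}+V_{\rm bot}$. Let $\bar r$ be the point nearest to $r^{\rm mid}$ in the closed interval with endpoints $r^{\rm top}$ and $r^{\rm bot}$.

**Lemma 7.** *The following inequalities hold:*

*(i)* $V(\pi_\theta^{\rm top})-V(\pi_\theta^{\rm mid})+V(\pi_\theta^{\rm bot})\ge\bar V-2m/q$;

*(ii)* $\mathbb E|r^{\rm mid}-\bar r|\le m/q$;

*(iii)* $\mathbb E\max(r^{\rm top},r^{\rm bot})\ge V_{\rm top}-2m/q$.

*Proof.* We use $r=\int_0^1\mathbb 1\{r>u\}\,du$ and argue for fixed $x$ and $u$. Let $I$ attain $m_{x,u}$, and let $P=\pi_0(r>u\mid x)$. Then $\big||I|-P\big|\le m_{x,u}$. In the ranks of $\theta_*$, the event $\{r>u\}$ is the end segment $[1-P,1]$.

(i) Let $b:[0,1]\to\mathbb R$ equal $1/q$ on the top and bottom bands, $-1/q$ on the middle band, and zero elsewhere. This function is symmetric about $1/2$. Its integral over an end segment therefore depends only on the segment's length, and is $1/q$-Lipschitz in that length. Hence
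$$\mathbb E[b(\rho)\mathbb 1\{r>u\}\mid x]\ge\int_Ib-\frac{m_{x,u}}q\ge\int_{1-P}^1b-\frac{2m_{x,u}}q.$$
Integrating over $u$ and $x$ gives (i).

(ii) The quantity $|r^{\rm mid}-\bar r|$ is the measure of the set of levels $u$ at which
$$\big(\mathbb 1\{r^{\rm bot}>u\},\ \mathbb 1\{r^{\rm mid}>u\},\ \mathbb 1\{r^{\rm top}>u\}\big)$$
equals $(0,1,0)$ or $(1,0,1)$. Membership in an end segment produces neither pattern. So at such a level, $\mathbb 1\{r>u\}$ and $\mathbb 1\{\rho\in I\}$ disagree on at least one of the three draws. The bands are disjoint and each has mass $q$, so this has probability at most $m_{x,u}/q$.

(iii) The draw from the band at the same end as $I$ has reward above $u$ with probability at least
$$\frac{\min(q,|I|)-m_{x,u}}q\ge\frac{\min(q,P)-2m_{x,u}}q.$$
Integrating $\min(q,P)/q$ over $u$ and $x$ gives $V_{\rm top}$. ∎

**Lemma 8.**
$$V(\pi_\theta^{\rm bot})-V(\pi_\theta^{\rm mid})\le\langle G_2,\theta_*-\theta\rangle+\frac{L\lambda+\zeta}q+\frac{3m}{q\lambda}.$$

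*Proof.* Let $s=\langle\theta_*,Z\rangle$ and
$$Q=\frac{s+\lambda}{\langle\theta,Z\rangle+\lambda}.$$
Since $\langle\theta,Z\rangle\ge0$, $|s|\le2$ and $\lambda\le1$, we have $|Q|\le3/\lambda$. Moreover, $\langle\Gamma_\theta(Z),\theta_*-\theta\rangle=Q-1$. By Lemma 7(ii),
$$\langle G_2,\theta_*-\theta\rangle\ge V(\pi_\theta^{\rm bot})-V(\pi_\theta^{\rm mid})+\mathbb E[(\bar r-r^{\rm bot})Q]-\frac{3m}{q\lambda}.$$
We bound the product $(\bar r-r^{\rm bot})Q$ in three cases.

- If $s\ge0$, then $r^{\rm bot}\le\bar r\le r^{\rm top}$ and $Q\ge0$. The product is nonnegative.
- If $s\le-\lambda$, then $r^{\rm top}\le\bar r\le r^{\rm bot}$ and $Q\le0$. The product is again nonnegative.
- If $-\lambda<s<0$, then $0<Q<1$ and $r^{\rm top}\le\bar r\le r^{\rm bot}$. The product is at least $r^{\rm top}-r^{\rm bot}$, which is at least $g_X(S^{\rm bot}-\lambda)-g_X(S^{\rm bot}+\lambda)$. Here $S^{\rm bot}$ is the score of $A^{\rm bot}$ under $\theta_*$.

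Since $\pi_\theta^{\rm bot}\le\pi_0/q$, Assumption 3 gives $\mathbb E[(\bar r-r^{\rm bot})Q]\ge-(L\lambda+\zeta)/q$. ∎

### A.4 Completing the Proof

Combine Lemma 7(i) with Lemma 8, use $\lambda\le1$, and add $m/(q\lambda)$ to both sides. This gives
$$\bar V-V(\pi_\theta^{\rm top})+\frac m{q\lambda}\le\langle G_2,\theta_*-\theta\rangle+\frac{L\lambda+\zeta}q+\frac{6m}{q\lambda}.$$
By Lemmas 5 and 6 and the definition of $\Lambda$,
$$\frac{6m}{q\lambda}\le\Lambda\langle G_1,\theta_*-\theta\rangle+\frac{480\kappa^2L}{q\lambda B}+\frac{(120\kappa^2+72\kappa B)\zeta}{q\lambda}.$$

The choices in (3) give $L\lambda/q=\varepsilon/4$ and $480\kappa^2L/(q\lambda B)\le\varepsilon/4$. Since $B\ge121\kappa$, the terms containing $\zeta$ sum to at most
$$\frac{73\kappa B\zeta}{q\lambda}=O\Big(\frac{\kappa^3L^3\zeta}{\varepsilon^3q^4}\Big).$$
This is at most $\varepsilon/4$ when $C$ is large enough. We obtain a strengthening of (7):
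$$\bar V-V(\pi_\theta^{\rm top})+\frac{m(\theta)}{q\lambda}\le\langle G(\theta),\theta_*-\theta\rangle+\frac34\varepsilon.\tag{9}$$

The rest is the standard analysis of projected gradient steps (Zinkevich, 2003). With $\eta=1/(3\Lambda\sqrt n)$,
$$\|\theta_{i+1}-\theta_*\|^2\le\|\theta_i-\theta_*\|^2-2\eta\langle\hat G_i,\theta_*-\theta_i\rangle+\eta^2\|\hat G_i\|^2.$$
Summing over $i$, taking expectations and using (4),
$$\mathbb E\langle G(\hat\theta),\theta_*-\hat\theta\rangle\le\frac1{2\eta n}+\frac{9\eta\Lambda^2}2=\frac{3\Lambda}{\sqrt n}.$$
Since $\Lambda=O(\kappa^4L^3/(\varepsilon^3q^4))$, this is at most $\varepsilon/4$ for the stated $n$. By (9),
$$\bar V-\mathbb E[V(\pi_{\hat\theta}^{\rm top})]+\frac{\mathbb E[m(\hat\theta)]}{q\lambda}\le\varepsilon.$$
Dropping the last term on the left proves (5).

Finally, $\bar V\ge0$ and $V\le1$, so the same inequality gives $2\,\mathbb E[m(\hat\theta)]/q\le4\lambda\le\varepsilon$. Lemma 7(iii) then proves (6). ∎

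**Remark 9 (Approximate rankings).** Suppose only that $\mathbb E|r(X,A)-g_X(S)|\le\epsilon_0$ under the logging distribution. The update is the reward times a vector of norm at most $3\Lambda$, so $G(\theta)$ changes by at most $3\Lambda\epsilon_0$. The value of any policy with weights at most $1/q$ changes by at most $\epsilon_0/q$. Hence (5) and (6) hold with an additional error $O(\Lambda\epsilon_0)$.

## B Proof of Theorem 2

In this section, constants may depend on $p$ and $\varepsilon$, and $N$ is sufficiently large.

### B.1 From Lattice Samples to Labeled Contexts

Choose a real trigonometric polynomial $f$ of period one such that
$$|f|\le1,\qquad\int_0^1f=1-2p,\qquad\int_0^1|f|\ge1-\varepsilon.$$
A Fejér mean of high enough order of a $\pm1$ square wave, negative on an interval of length $p$, has these properties. Let $M=\lceil C_0N\rceil$ for a large constant $C_0$.

Given a sample $(Y,T)$, append $M-N$ independent standard Gaussians to $Y$. Normalize the result to obtain a unit vector $X\in\mathbb R^M$. Then draw a label $\sigma\in\{\pm1\}$ with mean $f(T)$.

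For null samples, $\sigma$ is independent of $X$, and $\mathbb P(\sigma=-1)=p$.

For planted samples, pad $v$ with zeros and let $t=\langle v,X\rangle$. The discarded norm $\chi$ has the chi distribution with $M$ degrees of freedom and is independent of $X$. Therefore $\mathbb E[\sigma\mid X]=h(t)$, where
$$h(t)=\mathbb E_{\chi,E}\big[f(\sqrt N\chi t+E)\big].$$

**Lemma 10.** *For planted samples, $\mathbb E[h(t)]\to1-2p$ as $N\to\infty$, and $\mathbb E|h(t)|\ge1-2\varepsilon$.*

*Proof.* The variable $T$ is a Gaussian of variance at least $N$ reduced modulo one, so its law tends to the uniform law. This proves the first claim. It also gives $\mathbb E|f(T)|\ge1-\varepsilon-o(1)$.

We have $\mathbb E|t|\le M^{-1/2}$ and $\mathbb E(\chi-\sqrt M)^2\le\operatorname{Var}(\chi^2)/M=2$. Thus
$$\mathbb E\big|f(T)-f(\sqrt{NM}\,t)\big|\le\operatorname{Lip}(f)\big(\sqrt{2N/M}+1/N\big).$$
By Jensen's inequality, the same bound holds with $h(t)$ in place of $f(T)$. For large $C_0$, this bound is at most $\varepsilon/4$. The triangle inequality proves the second claim. ∎

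### B.2 The Better Label Is Linear in Explicit Features

**Lemma 11.** *There is an explicit unit-norm feature map $\psi$, independent of $v$, of dimension $\exp(O(\sqrt N\log N))$, with the following property. For every $v$, there is $\theta_v$ with $\|\theta_v\|\le1$ such that $s(x)=\langle\theta_v,\psi(x)\rangle$ has the same sign as $h(\langle v,x\rangle)$, and*
$$|h(\langle v,x\rangle)|\le L_N|s(x)|,\qquad L_N=\exp(O(\sqrt N\log N)).$$

*Proof.* Expanding $f$ in its finitely many Fourier coefficients $f_j$,
$$h(t)=1-2p+\sum_{j\ne0}f_j\,\mathbb E[e^{2\pi ijE}]\;\mathbb E[e^{2\pi ij\sqrt N\chi t}].$$
This formula defines an entire function of $t$.

The density of $\chi$ is unimodal and bounded by an absolute constant. Integration by parts therefore gives $|\mathbb Ee^{iy\chi}|=O(1/|y|)$ for real $y$. Hence, for $t_0=C_1/\sqrt N$ with $C_1$ large,
$$h(t)\ge(1-2p)/2\qquad\text{for all real }t\text{ with }|t|\ge t_0.\tag{10}$$
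For complex $t$ with $|t|\le7t_0$, Gaussian concentration of $\chi$ gives
$$|h(t)|\le C\,\mathbb E[e^{C\chi}]\le e^{C'\sqrt N}.\tag{11}$$

Apply Jensen's formula on the disc of radius $6t_0$ centered at $t_0$. By (10) and (11), the concentric disc of radius $2t_0$ contains at most $D=\lceil C_2\sqrt N\rceil$ zeros of $h$, counted with multiplicity. By (10), all real zeros lie in $(-t_0,t_0)$, which is inside that disc.

Let $P$ be the monic polynomial with exactly these real zeros and multiplicities. Then $h/P$ is entire, has no real zero, and is positive at $t_0$. It is therefore positive on $\mathbb R$.

For complex $t$ with $|t|\ge2t_0$, we have $|P(t)|\ge t_0^D$, because $t_0\le1$. Since $|h|\le1$ on $\mathbb R$, this bounds $h/P$ for real $|t|\ge2t_0$. For $|t|\le2t_0$, use (11) and the maximum principle on the disc of radius $2t_0$. Together these give
$$0<h(t)/P(t)\le e^{C'\sqrt N}t_0^{-D}=\exp(O(\sqrt N\log N))\qquad\text{for all }t\in\mathbb R.$$

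Write $P(t)=\sum_{j=0}^Dc_jt^j$. Its roots lie in $[-1,1]$, so $\sum_j|c_j|\le2^D$. Set
$$\psi(x)=\frac{(x^{\otimes j})_{j=0}^D}{\sqrt{D+1}},\qquad\theta_v=2^{-D}(c_jv^{\otimes j})_{j=0}^D.$$
Then $s(x)=P(\langle v,x\rangle)/(2^D\sqrt{D+1})$, and the dimension is at most $(M+1)^D$. ∎

### B.3 The Two Families

Below, $h$ and $s$ are evaluated at the current context. Each family contains one problem for every large $N$ and every $v$.

**Family (a).** Actions are logged uniformly on $[-1,1]$, and $\phi(x,a)=a\psi(x)$. The reward is $\mathbb 1\{\sigma=1\}$ if $a>1-2q$, and $\mathbb 1\{\sigma=-1\}$ otherwise. Thus $r(x,\cdot)$ steps from $(1-h)/2$ to $(1+h)/2$ at $a=1-2q$.

Assumption 1 holds with $\theta_*=\theta_v$, because $h$ and $s$ have the same sign. The features are uniform on a segment, so Assumption 2 holds with $\kappa=1$ and $\zeta=0$. Each link is a single step of height $|h|\le L_N|s|$, and the score is uniform on $[-|s|,|s|]$. Hence Assumption 3 holds with $L=L_N$.

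The middle band consists of the actions in $[-q,q]$, and $q\le1-2q$. It follows that
$$V_{\rm top}=\frac{1+\mathbb E|h|}2,\qquad V_{\rm mid}=\frac{1-\mathbb Eh}2,\qquad V_{\rm bot}=\frac{1-\mathbb E|h|}2.$$
By Lemma 10, $V_{\rm top}\ge1-\varepsilon$ and $V_{\rm top}-V_{\rm mid}+V_{\rm bot}=(1+\mathbb Eh)/2\to1-p$.

**Family (b).** Two actions have features $(\pm\psi(x)/2,0)$ and rewards $\mathbb 1\{\sigma=\pm1\}$. Three more have features $(0,-1)$ and reward zero. Take $\theta_*=(\theta_v,1)/\sqrt2$.

The scores are $\pm s/(2\sqrt2)$ and $-1/\sqrt2$. Linear interpolation of the mean rewards gives nondecreasing links with Lipschitz constant $O(L_N)$. So Assumptions 1 and 3 hold. With $q=1/5$, we have $V_{\rm mid}=V_{\rm bot}=0$ and $V_{\rm top}=(1+\mathbb E|h|)/2\ge1-\varepsilon$.

### B.4 The Reduction

Suppose that an efficient learner guarantees expected value $1-p+\varepsilon$ on one of these families. We build a distinguisher for Assumption 4.

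Transform the given samples as in Section B.1. The label $\sigma$ determines the rewards of all actions, so we can supply either logged or full feedback. Train the learner. Then run its policy on one fresh context, and accept if the reward is one. Reject if the learner or its policy exceeds its time bound.

For planted samples, we accept with probability at least $1-p+\varepsilon$. For null samples, the fresh label is independent of the context and the training data, so we accept with probability at most $1-p$.

The running time is polynomial in $d$ and $L$. Both are $\exp(O(\sqrt N\log N))$, so it is below $2^{N^{2/3}}$ for large $N$. This contradicts Assumption 4. ∎

## C Proof of Proposition 3

The construction is in the spirit of Long and Servedio (2010). Actions are logged uniformly on $[-1,1]$, with $\phi(x,a)=ax$ and $R=\mathbb 1\{a>1-2q\}$. For a small $\eta>0$, the contexts are
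$$x_1=(1,0),\qquad x_2=(0,1/4),\qquad x_3=\eta(2,-1),$$
with probabilities $\varepsilon$, $\varepsilon$ and $1-2\varepsilon$.

The vector $\theta_*=(1,1)/\sqrt2$ has positive inner product with all three contexts. So the assumptions hold with $L=O(1/\eta)$. Moreover, $V_{\rm top}=1$, $V_{\rm mid}=V_{\rm bot}=0$ and $V(\pi_0)=q$.

The softmax policy has density proportional to $e^{a\langle\theta,x\rangle}$. Up to a positive factor and an additive constant, the PWLL objective is $\mathbb E[\ell(\langle\theta,X\rangle)]$, where
$$\ell(s)=\tau s-\log\frac{\sinh s}s,\qquad\tau=\frac{\mathbb E[w(R)A]}{\mathbb E[w(R)]}\in(0,1).$$
The function $\ell$ is strictly concave, tends to $-\infty$ in both directions, and has a maximizer $s_0>0$.

At $\eta=0$, the objective has the unique maximizer $(s_0,4s_0)$. By concavity, the maximizer converges to this point as $\eta\to0$. For small $\eta$, therefore,
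$$\langle\theta,x_3\rangle=\eta(2\theta_1-\theta_2)<0.$$
The learned ranking is reversed at $x_3$. There, the top band earns zero and the softmax policy earns at most $q$. The other contexts contribute at most $2\varepsilon$, which proves both bounds.

For least squares, with or without an intercept, the same argument applies with $\ell(s)=2s\,\mathbb E[RA]-s^2/3$. ∎

## References

- I. Aouali. *On-Policy and Off-Policy Learning for Large Action Spaces.* PhD thesis, arXiv:2607.28408, 2026.
- P. Awasthi, M.-F. Balcan, N. Haghtalab, and R. Urner. Efficient learning of linear separators under bounded noise. *COLT*, 2015.
- C. Borell. Convex set functions in $d$-space. *Periodica Mathematica Hungarica*, 1975.
- J. Bruna, O. Regev, M. J. Song, and Y. Tang. Continuous LWE. *STOC*, 2021.
- G. Chandrasekaran, V. Kontonis, K. Stavropoulos, and K. Tian. Learning noisy halfspaces with a margin: Massart is no harder than random. *NeurIPS*, 2024.
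- M. Chen, R. Gummadi, C. Harris, and D. Schuurmans. Surrogate objectives for batch policy optimization in one-step decision making. *NeurIPS*, 2019.
- S. Chen, F. Koehler, A. Moitra, and M. Yau. Classification under misspecification: Halfspaces, generalized linear models, and evolvability. *NeurIPS*, 2020.
- I. Diakonikolas, T. Gouleakis, and C. Tzamos. Distribution-independent PAC learning of halfspaces with Massart noise. *NeurIPS*, 2019.
- I. Diakonikolas, V. Kontonis, C. Tzamos, and N. Zarifis. Learning halfspaces with Massart noise under structured distributions. *COLT*, 2020.
- I. Diakonikolas, D. Kane, P. Manurangsi, and L. Ren. Cryptographic hardness of learning halfspaces with Massart noise. *NeurIPS*, 2022.
- I. Diakonikolas, V. Kontonis, C. Tzamos, and N. Zarifis. Online learning of halfspaces with Massart noise. arXiv preprint, 2024.
- I. Diakonikolas and N. Zarifis. A near-optimal algorithm for learning margin halfspaces with Massart noise. *NeurIPS*, 2024.
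- A. K. Han. Non-parametric analysis of a generalized regression model. *Journal of Econometrics*, 1987.
- A. T. Kalai and R. Sastry. The Isotron algorithm: High-dimensional isotonic regression. *COLT*, 2009.
- P. Long and R. Servedio. Random classification noise defeats all convex potential boosters. *Machine Learning*, 2010.
- L. Lovász and S. Vempala. The geometry of logconcave functions and sampling algorithms. *Random Structures & Algorithms*, 2007.
- W. Ma and T. T. Cai. Nonparametric bandits with single-index rewards: Optimality and adaptivity. arXiv:2512.24669, 2026.
- J. Mei, B. Dai, A. Agarwal, M. Ghavamzadeh, C. Szepesvári, and D. Schuurmans. Ordering-based conditions for global convergence of policy gradient methods. *NeurIPS*, 2023.
- A. Prékopa. On logarithmic concave measures and functions. *Acta Scientiarum Mathematicarum*, 1973.
- S. Rendle, C. Freudenthaler, Z. Gantner, and L. Schmidt-Thieme. BPR: Bayesian personalized ranking from implicit feedback. *UAI*, 2009.
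- A. Swaminathan and T. Joachims. Batch learning from logged bandit feedback through counterfactual risk minimization. *JMLR*, 2015.
- S. Tiegel. Hardness of agnostically learning halfspaces from worst-case lattice problems. *COLT*, 2023.
- L. Wang, A. Krishnamurthy, and A. Slivkins. Oracle-efficient pessimism: Offline policy optimization in contextual bandits. *AISTATS*, 2024.
- M. Zinkevich. Online convex programming and generalized infinitesimal gradient ascent. *ICML*, 2003.
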